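# Communities on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andersen and Lang expand a seed set with a lazy random walk that is cut back to a fixed volume after every step. They report that a budget slightly above the size of the target community works well, although their guarantees do not cover it. We determine what this rule achieves. Suppose that the target has conductance at most $\phi$ and the budget is $\kappa$ times its volume. The budget should leave room for one extra vertex and be at most half the volume of the graph.

For seed sets that make up a constant fraction of the target, the best sweep set has worst-case conductance
$$\Theta\Big(\max\big\{\sqrt\phi,\ \min\{(\phi/\kappa)^{1/4},\,1/\kappa\}\big\}\Big).$$
If the set must lie mostly inside the target, the answer is $\Theta(\max\{\sqrt\phi,(\phi/\kappa)^{1/4}\})$. A constant-factor budget therefore gives a Cheeger inequality with a fourth root, and no better. The lower bounds hold at every stopping time, with a seed set that is 99 percent of the target. The upper bounds extend to a random seed vertex, losing the square root of a logarithm.

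**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** seed sets, truncated random walks, graph conductance, truncated power method

## 1. INTRODUCTION

This paper asks how much of a random walk must be stored in order to find a community. Andersen and Lang [3] grow a seed set by simulating a lazy walk and sweeping over its distribution after each step. Their theory, adapted from Spielman and Teng [15], allows very small probabilities to be discarded. Their program keeps the highest-ranked vertices up to a fixed total volume, which we call the *budget*, and discards everything else. They point out that their guarantees do not support this rule, and they justify it by experiment.

Let the target community $C$ have conductance at most $\phi$, and let the budget be $k=\kappa\,\mathrm{Vol}(C)$. The existing analysis of truncation [15, 9] adds up the largest error made in each step. Here that error is at most $1/k$ per unit of volume, so the analysis lasts for about $\kappa$ steps. Up to logarithms it yields conductance $\max\{\sqrt\phi,1/\sqrt\kappa\}$. When $\kappa$ is a constant, this bound does not tend to zero with $\phi$.

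We find the true dependence on $\phi$ and $\kappa$. Call a set *inner* if at least nine tenths of its volume lies in $C$. The table gives the worst-case conductance, up to constant factors, when $\phi\le1/4$, the seed set lies in $C$ and has at least half its volume, and the budget satisfies condition (1) below. The upper bounds are Theorem 1 and the lower bounds are Theorem 2.

| budget ratio | best sweep set | best inner sweep set |
|---|---|---|
| $1<\kappa\le\phi^{-1/3}$ | $(\phi/\kappa)^{1/4}$ | $(\phi/\kappa)^{1/4}$ |
| $\phi^{-1/3}\le\kappa\le\phi^{-1/2}$ | $1/\kappa$ | $(\phi/\kappa)^{1/4}$ |
| $\phi^{-1/2}\le\kappa\le\phi^{-1}$ | $\sqrt\phi$ | $(\phi/\kappa)^{1/4}$ |
| $\phi^{-1}\le\kappa$ | $\sqrt\phi$ | $\sqrt\phi$ |

The usual square-root guarantee thus needs $\kappa$ of order $\phi^{-1/2}$ if any community will do, and of order $\phi^{-1}$ if the community must be inner.

The rule is a degree-weighted form of the truncated power method. Yuan and Zhang [16] analyze that method when there is an eigenvalue gap and a nearly sparse leading eigenvector, and we assume neither. For iterative hard thresholding on general objectives, the required sparsity overhead is the square of the condition number [8, 11]. Chaitanya, Dalleiger and Ruiz [6] study thresholding for a different process, flow diffusion in hypergraphs. We know of no earlier conductance guarantee tending to zero for the fixed-volume walk at constant $\kappa$, and of no earlier lower bound in terms of its budget.

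Local methods based on PageRank [1] and evolving sets [2] have guarantees of square-root type, now available in time almost linear in the target volume [10]. Our results concern the truncated walk and do not improve on those algorithms.

### 1.1 Discussion of fixed-volume truncation

Two observations give the upper bounds. First, the budget has room for all of $C$. A vertex of $C$ is therefore discarded only if vertices outside $C$ outrank it, and those vertices hold only probability that has escaped from $C$. After $T$ steps this is about $\phi T$. The same escaped probability can crowd out part of $C$ in every step, so the total damage is about $\phi T^2/\kappa$. Finding conductance $\gamma$ takes about $\gamma^{-2}$ steps, which leads to the fourth root.

Second, if the retained set has a large boundary, then a high cutoff in one step forces a large loss in the next. The total loss is at most 1, so the cutoff cannot stay high for long. This gives the bound $1/\kappa$.

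For the main lower bound we place a *trap* outside $C$. It collects escaped probability and occupies the spare budget. The trap has small conductance itself, so we hide it in the sweep order behind a part of $C$ with a large boundary. Section 4 shows that the fourth root comes from the rule and not from the budget alone: subtracting the cutoff from the retained vertices restores the square root at $\kappa=2$.

## 2. GUARANTEES FOR THE TRUNCATED WALK

Sections 2.1 and 2.2 define the walk and describe good seed sets. Section 2.3 shows that a community appears unless truncation removes much probability from the target. Section 2.4 bounds the amount removed, and Section 2.5 combines the bounds.

### 2.1 Notation

The graph $G$ is connected, undirected and unweighted. We write $d(v)$ for degree, $\mathrm{Vol}(X)$ for the total degree of $X$, and $\partial X$ for the set of edges leaving $X$. The conductance of $X$ is $\phi(X)=|\partial X|/\min(\mathrm{Vol}(X),\mathrm{Vol}(\bar X))$. The distribution on $X$ proportional to degree is $\psi_X$.

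Fix a target $C$ with $\phi(C)\le\phi$ and volume $V$, and a seed set $S$ with $V/\beta\le\mathrm{Vol}(S)\le V$. Put $L=\ln(16\beta)$, and let $\Delta$ be the largest degree in $C$. We always assume that the budget $k=\kappa V$ satisfies
$$V+\Delta\le k\le\tfrac12\mathrm{Vol}(G).\tag{1}$$
The first inequality is automatic when $\kappa\ge2$.

We work with degree-normalized probabilities. The *mass* of a function $r$ on $X$ is $\sum_{v\in X}d(v)r(v)$. One step of the lazy walk replaces $r$ by
$$(Pr)(v)=\frac1{d(v)}\sum_{u\sim v}\frac{r(u)+r(v)}2 .$$

The truncated walk starts from $r_0=1_S/\mathrm{Vol}(S)$ and $U_0=S$. Step $t\ge1$ is as follows.

1. Compute $q_t=Pr_{t-1}$. Sort its support by decreasing value, breaking ties arbitrarily.
2. Let $U_t$ be the longest prefix with volume at most $k$.
3. Set $r_t=q_t1_{U_t}$.

If some vertex is discarded, let $z_t$ be the first one, and call $\theta_t=q_t(z_t)$ the *cutoff*. Otherwise put $\theta_t=0$. The *sweep sets* of step $t$ are the nonempty prefixes of $U_t$, where $U_0$ is ordered arbitrarily. They include every nonempty set $\{v:r_t(v)>\lambda\}$ with $\lambda>0$.

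### 2.2 Good seed sets

Let $e_T$ be the probability that an ordinary lazy walk started from $\psi_S$ is outside $C$ at one of the times $0,\dots,T$. For $a\ge1$, we say that $S$ is *$a$-good at time $T$* if $e_T\le a\phi T$. The next lemma is essentially from [15, 3].

**Lemma 1.** *For each $T$, a seed set $S\subseteq C$ is $\beta$-good at time $T$. A single vertex drawn from $\psi_C$ is $5$-good at time $T$ with probability at least $9/10$.*

*Proof.* We have $P^t(1_C/V)\le1/V$ for all $t$. A walk started from $\psi_C$ therefore crosses $\partial C$ outward in a given step with probability at most $|\partial C|/(2V)$. It escapes by time $T$ with probability at most $\phi T/2$. The first claim follows from $\psi_S\le\beta\psi_C$, and the second from Markov's inequality. □

Let $\Lambda$ be the total mass that truncation removes from $C$ in steps $1,\dots,T$. Let $\Lambda'$ be the mass it removes from $\bar C$ in those steps.

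**Lemma 2.** *For $t\le T$, the masses of $q_t$ and $r_t$ on $\bar C$ are at most $e_T$, and the mass of $r_t$ on $C$ is at least $1-e_T-\Lambda$. Also $\Lambda'\le e_T$.*

*Proof.* Run an ordinary lazy walk from $\psi_S$. When it arrives alive at $v$ in step $t$, kill it with probability $1-r_t(v)/q_t(v)$. By induction, it arrives alive at $v$ with probability $d(v)q_t(v)$ and survives there with probability $d(v)r_t(v)$. A walk that is found or killed outside $C$ has escaped. A walk that neither escapes nor is killed in $C$ is alive in $C$. □

### 2.3 Sweeps of a walk that survives

We use an entropy potential, which truncation can only lower. Bounding the gradient of a walk by its change in entropy is a standard idea; see [4].

**Lemma 3.** *If $T\ge128L/\gamma^2$, $e_T\le1/50$ and $\Lambda\le1/4$, then some step $t<T$ has an inner sweep set with conductance at most $\gamma$.*

*Proof.* Let $\xi=1/(8V)$, and define
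$$h(x)=\int_0^x\ln(1+y/\xi)\,dy,\qquad H(r)=\sum_vd(v)h(r(v)).$$
Then $H\ge0$ and $H(r_0)\le\ln(1+8\beta)\le L$. Since $h$ is increasing, $H(r_{t+1})\le H(Pr_t)$. Jensen's inequality and $h''(x)=1/(x+\xi)$ give
$$H(r)-H(Pr)\ge\sum_{uv\in E}\Big[h(r(u))+h(r(v))-2h\big(\tfrac{r(u)+r(v)}2\big)\Big]\ge\frac14\sum_{uv\in E}\frac{(r(u)-r(v))^2}{\xi+\max(r(u),r(v))}.$$
So for some $r=r_t$ with $t<T$, the last sum is at most $4L/T\le\gamma^2/32$.

Consider the edges with $\max(r(u),r(v))>\xi$. Their denominators add up to at most $2\sum_vd(v)r(v)\le2$. By Cauchy–Schwarz, the sum of $|r(u)-r(v)|$ over these edges is at most $\gamma/4$. Writing $X_\lambda=\{v:r(v)>\lambda\}$ and using Lemma 2, we obtain
$$\int_\xi^\infty|\partial X_\lambda|\,d\lambda\le\frac\gamma4,\qquad\int_\xi^\infty\mathrm{Vol}(X_\lambda\setminus C)\,d\lambda\le\frac1{50},$$
$$\int_\xi^\infty\mathrm{Vol}(X_\lambda)\,d\lambda\ge1-e_T-\Lambda-\xi V>\frac12 .$$
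Choose $\lambda>\xi$ with density proportional to $\mathrm{Vol}(X_\lambda)$. The expected conductance of $X_\lambda$ is at most $\gamma/2$, and the expected fraction of its volume outside $C$ is at most $1/25$. By Markov's inequality, $X_\lambda$ fails one of the two requirements with probability at most $1/2+2/5<1$. □

### 2.4 The cost of truncation

**Lemma 4 (Crowding).** $\Lambda\le2Te_T/\kappa$.

*Proof.* Consider a step $t\le T$ that removes mass from $C$. Put $m=\mathrm{Vol}(U_t\cap C)<V$ and $Y_t=(U_t\cup\{z_t\})\setminus C$. Since $U_t\cup\{z_t\}$ has volume greater than $k$,
$$\mathrm{Vol}(Y_t)\ge k-\Delta-m\ge V-m.\tag{2}$$
We have $q_t\ge\theta_t$ on $Y_t$, so $\theta_t\mathrm{Vol}(Y_t)\le e_T$ by Lemma 2. The mass removed from $C$ in this step is at most
$$\theta_t(V-m)\le e_T\frac{V-m}{k-\Delta-m}\le e_T\frac V{k-\Delta}\le\frac{2e_T}\kappa .$$
The last two inequalities use $V\le k-\Delta$ and $2\Delta\le k$. □

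**Lemma 5 (Displacement).** *Let $0<\gamma\le1$. If $|\partial U_t|\ge\gamma\,\mathrm{Vol}(U_t)$ for $1\le t\le T$, then $\Lambda\le4/(\gamma\kappa)$.*

*Proof.* Let $\delta_t$ be the total mass removed in step $t$, so that $\sum_{t\ge1}\delta_t\le1$. Fix $t\le T$ with $\theta_t>0$, and write $d=d(z_t)$. Then $\delta_t\ge\theta_td$ and $\mathrm{Vol}(U_t)>k-d$.

Let $I=U_{t+1}\setminus U_t$ be the vertices that enter in the next step, and let $O=U_t\setminus U_{t+1}$ be those that leave. The budget forces $\mathrm{Vol}(I)-\mathrm{Vol}(O)<d$. Since $r_t\ge\theta_t$ on $U_t$, each vertex of $O$ is discarded with value at least $\theta_t/2$. Each edge of $\partial U_t$ carries mass at least $\theta_t/2$ out of $U_t$, and this mass is discarded unless the edge ends in $I$. Hence
$$\delta_{t+1}\ge\frac{\theta_t}2\big(\mathrm{Vol}(O)+|\partial U_t|-\mathrm{Vol}(I)\big)\ge\frac{\theta_t}2\big(\gamma(k-d)-d\big)\ge\theta_t\Big(\frac{\gamma k}2-d\Big).$$
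Thus $\delta_t+\delta_{t+1}\ge\theta_t\gamma k/2$. Summing gives $\sum_{t\le T}\theta_t\le4/(\gamma k)$. Finally, $\Lambda\le V\sum_{t\le T}\theta_t$. □

### 2.5 Communities within the budget

**Theorem 1.** *Assume (1). Let $0<\gamma\le1$ and $T=\lceil128L/\gamma^2\rceil$. Suppose that $S$ is $a$-good at time $T$ and that $\gamma\ge100\sqrt{a\phi L}$.*

1. *If $\gamma\ge20(a\phi L^2/\kappa)^{1/4}$, then some step $t\le T$ has an inner sweep set with conductance at most $\gamma$.*
2. *If $\gamma\ge16/\kappa$, then some step $t\le T$ has a sweep set with conductance at most $\gamma$.*

*Proof.* We have $T\le129L/\gamma^2$, so
$$e_T\le129\,a\phi L/\gamma^2\le1/50.\tag{3}$$
In the first case, Lemma 4 gives $\Lambda\le2\cdot129^2/20^4<1/4$, and Lemma 3 applies. In the second case, either some $U_t$ is the required set, or Lemma 5 gives $\Lambda\le1/4$ and Lemma 3 applies again. □

By Lemma 1, taking $a=\beta=2$ gives the upper bounds in the table. (A bound larger than 1 is met by $S$ itself.) Taking $a=5$ and $\beta=V$ shows that they hold with probability $9/10$ for a vertex drawn from $\psi_C$, after multiplication by $O(\sqrt{\ln(16V)})$.

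## 3. LOWER BOUNDS FROM TWO GRAPHS

Say that a vertex is *reached* if $q_t$ is positive on it for some $t$.

**Theorem 2.** *Let $0<\phi\le1/4$, let $\kappa>1$ be rational, and put $c=10^{-7}$. In each case below there is a connected simple graph with sets $S\subseteq C$ such that $\mathrm{Vol}(S)\ge0.99\,\mathrm{Vol}(C)$, $\phi(C)\le\phi$, and the budget $k=\kappa\mathrm{Vol}(C)$ satisfies (1). The conclusions hold at every step and for every way of breaking ties.*

1. *If $\kappa\le1/\phi$: every sweep set has conductance at least $c\min\{(\phi/\kappa)^{1/4},1/\kappa\}$. Moreover, every nonempty set of reached vertices with at least half its volume in $C$ has conductance at least $c(\phi/\kappa)^{1/4}$.*
2. *If $\kappa\ge2$: every sweep set has conductance at least $c\sqrt\phi$.*

These statements give all the lower bounds in the table. The second claim in part 1 also applies after the flow-based cleanup of [3], or after any other post-processing that chooses among reached vertices.

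In both examples we arrange that truncation retains the same set $U$ in every step. The process is then a linear walk killed outside $U$.

### 3.1 From weighted to simple graphs

We will describe connected graphs with rational weights $w$ and with loops, each loop counted once in the degree. In such a graph,
$$(Pr)(v)=r(v)+\frac1{2d(v)}\sum_uw(u,v)\big(r(u)-r(v)\big).$$
The seed is one vertex $s$, which has a loop.

To obtain a simple graph, choose an integer $Q$ that makes every $Qw(u,v)$ an even integer, and choose $M$ larger than all of these integers. Replace each vertex by a class of $M$ vertices. Replace an edge of weight $w$ by a $Qw$-regular bipartite graph, and a loop of weight $w$ by a connected $Qw$-regular circulant graph on its class. The result is connected, and $P$ acts as before on functions that are constant on classes. The seed set is the class of $s$. For large $M$, the first inequality of (1) holds.

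Suppose that a set $X$ contains a fraction $\chi(v)$ of each class $v$. Measuring in units of $QM$, we have
$$\mathrm{Vol}(X)=\sum_vd(v)\chi(v),\qquad|\partial X|\ge\sum_{\{u,v\}}w(u,v)\,|\chi(u)-\chi(v)|.\tag{4}$$
In particular, $|\partial X|\ge|\chi(u)-\chi(v)|$ whenever $u$ and $v$ are joined by a path whose weights are all at least 1.

### 3.2 A path fed by the seed

Fix an integer $n\ge2$ and a rational $\ell\in[1/n,n]$. Put
$$\nu=\frac1{32n^2},\qquad\omega=\frac1{512n^3},\qquad\sigma=1-\frac\nu2,\qquad K=3084 .$$
Whenever we prescribe a degree, the weight not supplied by other edges is supplied by a loop.

Both examples start from a *base graph*, with walk operator $P_0$, and a set $U$ of its vertices. The set $U$ contains a path $x_0,\dots,x_n=s$ with unit weights. One edge of weight $\ell$ joins $x_0$ to a vertex outside $U$, and the path has no other edges except loops. We set $d(x_0)=2(\ell+1)$ and $d(x_i)=4$ for $0<i<n$.

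Each example also has a rational *profile* $f$. It vanishes outside $U$, satisfies $0<f\le2n$ on $U$, and has $f(x_i)=i+1/\ell$. Writing $B=\sum_{v\in U\setminus\{s\}}d(v)f(v)$, we require the following.

- **(A)** Each $v\in U\setminus\{s\}$ has a loop of weight at least $d(v)/2$, and $(P_0f)(v)\ge(1-\nu)f(v)$.
- **(B)** $d(s)\ge144n+B/n$.

Condition (A) holds at $x_0,\dots,x_{n-1}$, where $P_0f=f$.

We complete the graph by adding *feed edges*. For each $v\in U\setminus\{s\}$, add weight $4\omega d(v)f(v)$ between $s$ and $v$, and subtract it from the loops at both ends. This is possible because $4\omega f\le1/2$ and the total feed weight is $\Phi=B/(128n^3)\le d(s)/(128n^2)$. Degrees do not change, and for $v\in U\setminus\{s\}$,
$$(Pr)(v)=(P_0r)(v)+2\omega f(v)\big(r(s)-r(v)\big).\tag{5}$$
The feed edges will keep all of $U$ above the cutoff from the first step onward.

Define the killed walk by $\rho_0=1_s$ and $\rho_{t+1}=1_UP\rho_t$. Let $\alpha_t=\rho_t(s)>0$, and define
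$$y_0=0,\qquad y_{t+1}=(1-\nu)y_t+\omega\alpha_t .$$

**Lemma 6.** *The sequence $\alpha_t$ is nonincreasing, and $\sigma^{t-j}\alpha_j\le2\alpha_t$ for $j\le t$. Also $y_t\le\alpha_t/(4n)$.*

*Proof.* The restriction $P_U$ of $P$ to $U$ is self-adjoint for the degree-weighted inner product, with spectrum in $[0,1]$. So $\alpha_t=\langle1_s,P_U^t1_s\rangle/d(s)$ is nonincreasing.

Let $b(x_i)=i/n$, with $b=0$ off the path. Then
$$\|b-1_s\|^2\le4n,\qquad\langle b,(I-P_U)b\rangle=\tfrac12\sum_{\{u,v\}}w(u,v)(b(u)-b(v))^2\le\tfrac12\big(1/n+\Phi\big).$$
Put $N=64n^2$. For $j\le N$, the operator $I-P_U^j$ is positive semidefinite and is bounded above by both $I$ and $N(I-P_U)$. By (B),
$$d(s)(1-\alpha_j)\le2N\langle b,(I-P_U)b\rangle+2\|b-1_s\|^2\le72n+\frac B{2n}\le\frac{d(s)}2 .$$
So $\alpha_j\ge1/2$ for $j\le N$. Return probabilities satisfy $\alpha_{i+j}\ge\alpha_i\alpha_j$, and $2^{-1/N}\ge1-1/N=\sigma$. Therefore $\alpha_i\ge2^{-\lceil i/N\rceil}\ge\sigma^i/2$ for all $i$, and $\alpha_t\ge\alpha_j\sigma^{t-j}/2$. Finally,
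$$y_t=\omega\sum_{i=0}^{t-1}(1-\nu)^i\alpha_{t-1-i}\le2\omega\alpha_t\sum_{i\ge0}\frac{(1-\nu)^i}{\sigma^{i+1}}=\frac{4\omega\alpha_t}\nu=\frac{\alpha_t}{4n}.\qquad\square$$

**Lemma 7.** *For all $t$, we have $\rho_t\ge y_tf$ and $\rho_t(x_0)\le Ky_t/\ell$.*

*Proof.* Lemma 6 gives $y_tf\le\alpha_t/2$, which proves the lower bound at $s$. Elsewhere we use induction on $t$, starting from $y_0=0$. Let $r$ equal $\alpha_t$ at $s$ and $y_tf$ at all other vertices, so that $\rho_t\ge r\ge y_tf$. By (5) and (A), on $U\setminus\{s\}$ we have
$$\rho_{t+1}\ge Pr\ge(1-\nu)y_tf+2\omega f\cdot(\alpha_t-y_tf)\ge y_{t+1}f .$$

For the upper bound, define two functions that vanish off the path:
$$g(x_i)=(i/n)^3,\qquad F(x_i)=6/\ell+3i-i^2/n .$$
On the path, $f\le F\le8n$ and $F(x_i)\ge2i$. We claim that at $x_0,\dots,x_{n-1}$,
$$P_0F\le(1-\nu)F,\qquad P_0g\le(1-\nu)g+256\,\omega F.\tag{6}$$
At $x_i$ with $0<i<n$, this follows from
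$$P_0F-F=-\frac1{4n}=-8n\nu,\qquad P_0g-(1-\nu)g\le\frac{3i}{4n^3}+\frac i{32n^3}\le512\,\omega i .$$
At $x_0$, using $\ell\ge1/n$, it follows from
$$P_0F-F\le-\frac3{4(\ell+1)}\le-\frac{6\nu}\ell,\qquad P_0g=\frac1{4(\ell+1)n^3}\le256\,\omega\cdot\frac6\ell .$$

Let $A_t=\max_{j\le t}\sigma^{t-j}\alpha_j$. Then $\alpha_t\le A_t\le2\alpha_t$ and $A_{t+1}\ge(1-\nu)A_t$. We show by induction that
$$\rho_t\le A_tg+514\,y_tF\quad\text{on the path}.$$
This holds at $t=0$, and it always holds at $s$. At the other vertices of the path, (5) and (6) give
$$\rho_{t+1}\le(1-\nu)(A_tg+514\,y_tF)+256\,\omega A_tF+2\omega\alpha_tF\le A_{t+1}g+514\,y_{t+1}F .$$
Evaluating at $x_0$ finishes the proof, since $6\cdot514=K$. □

### 3.3 The graph with a trap

*Proof of Theorem 2, part 1.* Let $n=\lceil(\kappa/\phi)^{1/4}\rceil$ and $\ell=n$. Then $2\le n\le2(\kappa/\phi)^{1/4}$. Also $\kappa\le n^2$, because $\kappa\le1/\phi$.

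**Construction.** The edge of weight $\ell$ joins $x_0$ to a vertex $D$ of degree $3Kn$. An edge of weight 1 joins $D$ to a vertex $D'$ of degree 1. Let
$$C=\{x_0,\dots,x_n,D,D'\},$$
and choose $d(s)$ to be 99 times the total degree of the other vertices of $C$. Then $9\cdot10^5n\le V\le10^6n$.

The set $U$ consists of the path and a trap vertex $W$, whose degree is chosen so that $\mathrm{Vol}(U)=\kappa V$. An edge of weight $2\nu d(W)$ joins $W$ to a vertex $Z$ of degree $2\kappa V$. This degree ensures the second inequality of (1). Put $f(W)=1/(3n)$.

Condition (A) holds at $W$, where $P_0f=(1-\nu)f$. Condition (B) holds because
$$B/n\le12n+\frac{\kappa V}{3n^2}\le12n+\frac V3 .$$
The only edge leaving $C$ is the feed edge to $W$, so $\phi(C)\le4\omega\kappa/(3n)\le\kappa/n^4\le\phi$.

**The retained set.** By (5), $\rho_{t+1}(W)\le(1-\nu)\rho_t(W)+2\omega f(W)\alpha_t$. Together with Lemma 7, this gives
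$$\rho_t(W)\le\frac{2y_t}{3n}<\frac{y_t}n\le\rho_t(x_0)\qquad(t\ge1).\tag{7}$$
For every $t\ge0$, Lemma 7 shows that $P\rho_t\ge y_{t+1}/(3n)>y_t/(6n)$ throughout $U$. Outside $U$,
$$(P\rho_t)(D)=\frac{\rho_t(x_0)}{6K}\le\frac{y_t}{6n},\qquad(P\rho_t)(Z)\le\nu\rho_t(W)\le\frac{y_t}{6n},\qquad(P\rho_t)(D')=0 .$$
So every vertex of $U$ strictly outranks every other vertex, and $U$ fills the budget exactly. By induction, $U_t=U$ and $r_t=\rho_t/\mathrm{Vol}(S)$ for all $t\ge1$. The class $D'$ is never reached.

**Conductance.** Let $X$ be a nonempty set of reached vertices, so that $\chi(D')=0$. Applying (4) along $s,\dots,x_0,D,D'$ gives
$$|\partial X|\ge\max_{v\in C}\chi(v)\ge\mathrm{Vol}(X\cap C)/V .$$
If at least half the volume of $X$ is in $C$, then $\phi(X)\ge1/(2V)\ge c(\phi/\kappa)^{1/4}$. This covers every sweep set that avoids $W$.

A sweep set that meets $W$ has $\chi(x_0)=1$ by (7), and it has $\chi(D)=0$. Its boundary is at least $n$, so its conductance is at least $n/(\kappa V)\ge c/\kappa$. □

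### 3.4 The graph with two paths

The second example is the familiar square-root obstruction, in the spirit of the two-path constructions of Guattery and Miller [7] and of Zhu, Lattanzi and Mirrokni [17]. We need it to hold at every step of the truncated walk.

*Proof of Theorem 2, part 2.* Let $n=\max\{2K,\lceil4/\sqrt\phi\rceil\}\le2K/\sqrt\phi$. Put $\ell=2K/n\le1$ and $d(s)=400n$. The target is $C=\{x_0,\dots,x_n\}$, so $400n\le V\le404n$.

**Construction.** The set $U$ consists of $C$ and a second path $x'_0,\dots,x'_n$ with unit weights. A vertex $Z$ is joined to $x_0$ with weight $\ell$ and to $x'_0$ with weight $\ell'$. Put
$$d(x'_0)=2(\ell'+1),\qquad d(x'_i)=4\quad(0<i<n),\qquad d(x'_n)=16n,$$
and let $f(x'_i)=i+1/\ell'$. Choose $\ell'$ so that $\mathrm{Vol}(U)=\kappa V$. Since $\kappa\ge2$, we have $\ell'\ge1$.

On the second path, $P_0f=f$ except at $x'_n$, where $P_0f=f-1/(32n)\ge(1-\nu)f$. This proves (A). We have $B\le2n\cdot24n+4\le49n^2$, which proves (B). Also
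$$\phi(C)\le\frac{\ell+\Phi}V\le\frac{2K+1}{400n^2}\le\frac{16}{n^2}\le\phi .$$

**The retained set.** Every $v\in U\setminus\{s\}$ is adjacent to $s$, and
$$\frac{w(s,v)}{2d(s)}\rho_t(v)\le\alpha_{t+1}\le\alpha_t\le\frac{y_{t+1}}\omega .$$
The mass of $P\rho_t$ on $Z$ is therefore at most $y_{t+1}$ times a number that depends on neither $t$ nor $d(Z)$. Choose $d(Z)\ge2\kappa V$ so large that $(P\rho_t)(Z)<y_{t+1}\min_Uf$ for all $t$. As before, Lemma 7 shows that every step retains exactly $U$.

**Conductance.** For $t\ge1$, Lemma 7 gives $\rho_t(x_0)\le ny_t/2<\rho_t(x'_n)$. Let $X$ be a sweep set, and put $\mu=\max_v\chi(v)$.

If $\chi(x_0)>0$, then $\chi(x'_n)=1$, and the path from $x'_n$ to $Z$ gives $|\partial X|\ge1\ge\mu$. If $\chi(x_0)=0$, then again $|\partial X|\ge\mu$, since every vertex of $U$ is joined to $x_0$ or $Z$ by a path with weights at least 1.

In addition, $|\partial X|\ge\ell'\chi(x'_0)\ge d(x'_0)\chi(x'_0)/4$. Hence
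$$\mathrm{Vol}(X)\le424n\mu+4|\partial X|\le428n|\partial X|,$$
and $\phi(X)\ge1/(428n)\ge c\sqrt\phi$. □

## 4. A MODIFIED IMPLEMENTATION

In Section 3.3 the trap loses nothing when it crowds out $D$. We can make it pay by replacing the third line of each step with
$$r_t=\max(q_t-\theta_t,0).$$
This is soft thresholding at a fixed sparsity. It is also the decrement rule of the Misra–Gries frequency summary [13], and the charging argument below follows the tail bound for that summary [5]. For general sparse optimization, this operator has worse guarantees than hard thresholding [11]. For the walk, the comparison is reversed.

**Theorem 3.** *Under the common hypotheses of Theorem 1, suppose that*
$$\gamma\ge25\min\Big\{\sqrt{a\phi L/(\kappa-1)},\ (a\phi L)^{1/3}\Big\}.$$
*Then the modified walk has an inner sweep set with conductance at most $\gamma$ at some step $t\le T$.*

*Proof.* Lemmas 2 and 3 use only that $0\le r_t\le q_t$ and that level sets are sweep sets. They therefore still apply, as do (2) and (3). A step with $\theta_t>0$ removes mass at most $\theta_tV$ from $C$, and it now removes at least $\theta_t\mathrm{Vol}(Y_t)$ from $\bar C$. If $\mathrm{Vol}(Y_t)\ge\eta V$ in all such steps $t\le T$, it follows that
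$$\Lambda\le\Lambda'/\eta\le e_T/\eta .$$

We can always take $\eta=\kappa-1$. If the first term attains the minimum, this gives $\Lambda\le129/25^2<1/4$, and Lemma 3 applies.

Suppose that the second term attains the minimum. If we can take $\eta=\gamma/12$, then $\Lambda\le12\cdot129/25^3<1/4$, and Lemma 3 applies again. Otherwise some step with $\theta_t>0$ has $\mathrm{Vol}(Y_t)<\gamma V/12$. By (2), both $U_t\setminus C$ and $C\setminus U_t$ then have volume below $\gamma V/12$. So $U_t$ is inner, and $\phi(U_t)\le\frac{12}{11}(\phi+\gamma/6)\le\gamma$. □

### 4.1 Choosing the budget

Each step of either walk takes $O(k\log k)$ operations. Suppose that the seed set is a constant fraction of the target and that we want conductance $O(\sqrt\phi)$, so that $T=O(1/\phi)$. The following budgets suffice, up to constant factors.

| rule and goal | budget | work, without the logarithm |
|---|---|---|
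| original rule, inner set | $V\phi^{-1}$ | $V\phi^{-2}$ |
| original rule, any set | $V\phi^{-1/2}$ | $V\phi^{-3/2}$ |
| modified rule, inner set | $2V$ | $V\phi^{-1}$ |

By Theorem 2, the first two budgets are necessary in the worst case.

We have not determined the exact dependence on $L$ for small seed sets, nor whether Theorem 3 is tight. The factor $L$ also appears in the analysis of untruncated walks by the method of Lovász and Simonovits [12], where it can be traded for volume [9, 14]. Finally, the degrees in our examples grow as $\phi$ shrinks, so the worst case for bounded-degree graphs remains open.

## 5. REFERENCES

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[2] R. Andersen, S. Oveis Gharan, Y. Peres, and L. Trevisan. Almost optimal local graph clustering using evolving sets. *Journal of the ACM*, 63(2), 2016.

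[3] R. Andersen and K. J. Lang. Communities from seed sets. In *WWW*, 2006.

[4] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[5] R. Berinde, P. Indyk, G. Cormode, and M. J. Strauss. Space-optimal heavy hitters with strong error bounds. *ACM Transactions on Database Systems*, 35(4), 2010.

[6] M. Chaitanya, S. Dalleiger, and L. Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.

[7] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM Journal on Matrix Analysis and Applications*, 19(3), 1998.

[8] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[9] T. C. Kwok and L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666, 2012.

[10] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

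[11] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

[12] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, 1990.

[13] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

[14] S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012.

[15] D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 42(1), 2013. Preliminary version in *STOC*, 2004.

[16] X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research*, 14, 2013.

[17] Z. A. Zhu, S. Lattanzi, and V. Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132, 2013.
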